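# THE EXPONENTIAL COST OF HOLDING A NONCONVEX POLYGONAL MARGUERRE–VON KÁRMÁN SHELL FLAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Riahi and Ghezal control a clamped Marguerre–von Kármán shell on a ball of vertical loads centred at the load that flattens it. Their hypothesis keeps the edge load $\lambda$ below the buckling value of the plate. For shells over a polygon, we determine how far this restriction can be relaxed. For every large $\lambda$, a suitably corrugated shell has such a ball, on which the state is unique. If the Airy function created by flattening has $H^2_0$ norm at most $M$, the largest attainable edge load $\Lambda(M)$ satisfies $\Lambda(M)/\log M\to1/\Gamma$, where $\Gamma\ge0$ is the value of an extremal problem for locally convex functions. Under uniform compression, $\Gamma>0$ exactly when the polygon is not convex, and $1/\Gamma=7.367\ldots$ for the standard L-shape. For a fixed $H^4$ shell over a uniformly compressed nonconvex polygon, we also prove that controls of exponential size are necessary and sufficient to obtain a unique state of bounded height.

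2020 *Mathematics subject classification*: primary 74K25; secondary 35Q74, 49J20, 74G60.

*Keywords and phrases*: Marguerre–von Kármán equations, admissible controls, buckling, prestress, reentrant corner.

## 1. Introduction

The Marguerre–von Kármán equations describe a thin shallow shell under vertical and lateral forces. They reduce to the von Kármán equations when the middle surface is flat; see Ciarlet [6]. Since a compressed shell can have several equilibria, a control-to-state map exists only on a set of loads for which the equilibrium is unique.

For plates, Ciarlet and Rabier [7] obtained such a set below the first buckling load, and Bock et al. [2] based a control theory on it. Riahi and Ghezal [14] carried this theory over to shells. In their condition, curvature can only reduce the permitted edge load. Other works dispense with uniqueness [3], work near a nonsingular solution [13], or study bifurcation near a simple characteristic value [1].

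Flattening a shell creates a membrane stress, and a prestress can delay buckling. Chen [5], continuing work of Stoker, showed that an inserted wedge more than triples the critical load of a circular plate. The closest analytical result is the logarithmic cut-off of Hopf [10], adapted to the von Kármán equations by Knightly [11] to obtain a priori bounds. It yields a stress function that neutralizes any edge load, at the price of an exponentially large norm. We know of no earlier result showing that this price has to be paid.

We find the exact exponential rate of the least stabilizing stress for every polygon and every edge load profile, and we realize this rate by shells. The rate is determined by the logarithmic bending energy of cones, a quantity familiar from the theory of thin sheets [4, 8]. The realization uses Nash–Kuiper corrugations, as adapted to the Monge–Ampère equation by Lewicka and Pakzad [12].

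Section 2 formulates the problem and the results, and Section 3 collects preliminaries. Section 4 proves the lower bound. Section 5 constructs stress functions that match it. Section 6 turns them into shells and controls, and Section 7 contains comments.

## 2. Problem formulation and contributions

Throughout, $\omega\subset\mathbb R^2$ is the interior of a simple polygon, with boundary $\gamma$, vertices $P_j$ and interior angles $\alpha_j\in(0,2\pi)$. A vertex is *reentrant* if $\alpha_j>\pi$. Function spaces are taken over $\omega$. We write $\|\cdot\|_0$ for the $L^2$ norm and equip $H_0^2$ with the product $(\eta,\varphi)_\Delta=\int\Delta\eta\,\Delta\varphi$. With
$$[\eta,\varphi]=\partial_{11}\eta\,\partial_{22}\varphi+\partial_{22}\eta\,\partial_{11}\varphi-2\partial_{12}\eta\,\partial_{12}\varphi,$$
the equations of [14] for $\xi,\Phi\in H_0^2$ read
$$\Delta^2\xi=[\lambda\theta_0+\Phi,\xi]+v+\Delta^2\theta,\qquad \Delta^2\Phi=[\theta,\theta]-[\xi,\xi].\tag{2.1}$$
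Here $\theta\in H_0^2$ is the natural shape of the shell, $\xi$ is its deformed shape and $v\in L^2$ is the control. The edge load has magnitude $\lambda>0$, and its profile is a fixed biharmonic function $\theta_0\in H^2$. *Uniform compression* means $\theta_0=-|x|^2/2$.

Let $G$ be the inverse of $\Delta^2:H_0^2\to H^{-2}$, and let $B(\eta,\varphi)=G[\eta,\varphi]$. Then (2.1) becomes
$$A(\xi):=\xi-B(\lambda\theta_0+\Phi,\xi)=Gv+\theta,\qquad \Phi=B(\theta,\theta)-B(\xi,\xi).\tag{2.2}$$
A solution is *stable* if $A'(\xi)\ge0$. A closed ball of positive radius in $L^2$ is *regular* if each $v$ in it has exactly one solution $\xi(v)$, these solutions form a bounded set, and $A'(\xi(v))\ge c\,\mathrm{id}$ for some $c>0$.

For $\theta\in H^4\cap H_0^2$, the load $v=-\Delta^2\theta$ admits the flat state $\xi=0$, with $\Phi=B(\theta,\theta)$. Let $\beta_1\ge0$ and $1/\lambda_1$ be the tops of the spectra of $L_1=B(B(\theta,\theta),\cdot)$ and $L_2=B(\theta_0,\cdot)$, where $L_2$ is assumed positive definite in [14]. The admissible set used there is a regular ball centred at $-\Delta^2\theta$, obtained when $\beta_1<1$ and
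$$\lambda<\lambda_1(1-\beta_1).\tag{2.3}$$
To measure the best possible replacement for (2.3), let $\Lambda(M)$ be the supremum of those $\lambda$ for which some $\theta\in H^4\cap H_0^2$ with $\|B(\theta,\theta)\|_\Delta\le M$ has a regular ball centred at $-\Delta^2\theta$.

For $f\in H_0^2(0,\alpha)$, put
$$b(f)=\int_0^\alpha(f''+f)^2,\qquad q(f)=\int_0^\alpha(f^2-f'^2),$$
and let
$$I(\alpha)=\{a\in\mathbb R:\ b+aq\ge0\text{ on }H_0^2(0,\alpha)\}.$$
Since $b$ is coercive, $I(\alpha)$ is a closed interval with $0$ in its interior. We call $\ell>0$ *feasible* if there is $\psi\in C(\bar\omega)$, locally convex in $\omega$, such that
$$\begin{cases}\psi-\theta_0\le\frac{16}{3}\ell&\text{on }\gamma,\\[2pt] (\psi-\theta_0)(P_j)\in\ell\, I(\alpha_j)&\text{at every reentrant vertex.}\end{cases}\tag{2.4}$$
The choice $\psi=0$ shows that all large $\ell$ are feasible. Define
$$\Gamma=\Gamma(\omega,\theta_0)=\inf\{\ell>0:\ell\text{ is feasible}\}.$$

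Our main contribution is a lower bound that is uniform over all shells and all controls. If $0<\ell<\Gamma$ and $\lambda/(1+2h^2)$ is large, every stable solution with $\|\xi\|_\infty\le h$ satisfies
$$\|\Phi\|_\Delta\ge\exp\big(\ell\lambda/(1+2h^2)\big)$$
(Theorem 4.4). For the flat state we may take $h=0$, whatever the height of $\theta$.

The second contribution is a matching construction (Theorem 6.3). Together they give
$$\lim_{M\to\infty}\frac{\Lambda(M)}{\log M}=\frac1\Gamma\in(0,\infty].$$
For the uniformly compressed L-shape $(-1,1)^2\setminus([0,1]\times[-1,0])$, the limit is $19/3+z^2$, where $z>0$ solves $z\tanh(3\pi z/4)=1$ (Theorem 6.4). Corollary 6.5 gives the resulting bounds on the size of the control.

## 3. Preliminary results

Let $d(x)=\operatorname{dist}(x,\gamma)$, and let $D(x,r)$ denote an open disc. We use the following facts from [6, Theorem 5.8-2].

- The form $\int[\eta,\varphi]\psi$ is symmetric on $H^2$ whenever one argument is in $H_0^2$.
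- The operator $B$ is bounded and takes weakly convergent pairs to strongly convergent sequences. We write $\|B\|$ for its norm on $H_0^2\times H_0^2$.
- If $\eta\in H_0^2$ and $B(\eta,\eta)=0$, then $\eta=0$.

For $\eta\in H_0^2$, we have $\|D^2\eta\|_0=\|\eta\|_\Delta$, the identity
$$[\eta,\eta]=2\partial_{12}(\partial_1\eta\,\partial_2\eta)-\partial_{22}\big((\partial_1\eta)^2\big)-\partial_{11}\big((\partial_2\eta)^2\big),\tag{3.1}$$
and Hardy's inequality [9, Theorem 1.4.4.4],
$$\|\eta/d^2\|_0+\|\nabla\eta/d\|_0\le C\|\eta\|_\Delta.\tag{3.2}$$
Symmetry and the bound $|[\eta,\varphi]|\le|D^2\eta||D^2\varphi|$ give
$$\|B(\xi,\eta)\|_\Delta\le\|\xi\|_\infty\|\eta\|_\Delta\qquad(\xi,\eta\in H_0^2).\tag{3.3}$$
The embedding $H^2\subset C^{0,1/2}(\bar\omega)$ and interior estimates for biharmonic functions give
$$|D^k\theta_0|\le C_kd^{1/2-k}\qquad(k\ge1).\tag{3.4}$$

For $\Psi\in H^2$ and $\eta\in H_0^2$, set
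$$Q_\Psi(\eta)=\|\eta\|_\Delta^2-\int\Psi[\eta,\eta]=\|\eta\|_\Delta^2+\int D^2\Psi\,\nabla^\perp\eta\cdot\nabla^\perp\eta,$$
where $\nabla^\perp=(-\partial_2,\partial_1)$. Differentiating (2.2), we find
$$(A'(\xi)\eta,\eta)_\Delta=Q_{\lambda\theta_0+\Phi}(\eta)+2\|B(\xi,\eta)\|_\Delta^2.\tag{3.5}$$

**LEMMA 3.1.** *Equation (2.2) always has a stable solution. In particular, a unique solution is stable.*

**PROOF.** Solutions are the critical points of the weakly lower semicontinuous energy
$$E(\xi)=\tfrac12Q_{\lambda\theta_0}(\xi)+\tfrac14\|B(\theta,\theta)-B(\xi,\xi)\|_\Delta^2-(Gv+\theta,\xi)_\Delta.$$
Suppose that $E(\xi_n)\le C$, $\|\xi_n\|_\Delta\to\infty$ and $\xi_n/\|\xi_n\|_\Delta\rightharpoonup\eta$. Division by $\|\xi_n\|_\Delta^4$ gives $B(\eta,\eta)=0$, so $\eta=0$. Division by $\|\xi_n\|_\Delta^2$ then gives $1/2\le0$. Thus $E$ is coercive and has a minimizer, which is stable. □

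**LEMMA 3.2.** *A locally convex function on $\omega$ that is bounded above extends continuously to $\bar\omega$. The extension is convex on any open segment that passes through one reentrant vertex and otherwise lies in $\omega$.*

**PROOF.** A convex function bounded above on an open convex polygon extends continuously to its closure [15, Theorem 10.3]. Near a boundary point, $\omega$ is either a convex polygon or a union of two convex polygons whose intersection has that point in its closure. This proves the first assertion. For the second, one of the two small half-discs centred at the vertex and bounded by the segment lies in $\omega$, and the function is convex on its closure. □

**LEMMA 3.3.**

(i) *If $\alpha\le\pi$, then $(-\infty,8]\subset I(\alpha)$. On $(0,\pi)$, the function $f=\sin^3$ has $b(f)=2\pi$ and $q(f)=-\pi/4$.*

(ii) *If $\pi<\alpha<2\pi$, then $\min I(\alpha)=-\kappa(\alpha)$, where*
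$$\kappa(\alpha)=1+z^2,\qquad z>0,\qquad z\tanh(z\alpha/2)=-\tan(\alpha/2).$$

**PROOF.** (i) Extend $f$ by zero to $(0,\pi)$ and write $f(\sigma)=\sum c_k\sin k\sigma$. Then
$$b=\frac\pi2\sum(k^2-1)^2c_k^2,\qquad -q=\frac\pi2\sum(k^2-1)c_k^2\ge0.$$
It remains to show that $b+8q\ge0$. We may assume $f\in C_c^\infty(0,\pi)$. Then $u=f''+f$ is orthogonal to $\sin$ and $\cos$, and expansion in the basis $e^{i(2k+1)\sigma}$, $k\in\mathbb Z$, of $L^2(0,\pi)$ involves only frequencies of modulus at least $3$. Hence $-q=-\int fu\le\frac18\int u^2=b/8$. The values for $\sin^3$ follow from $4\sin^3\sigma=3\sin\sigma-\sin3\sigma$.

(ii) In the inner product $b$, the form $q$ is represented by a compact self-adjoint operator. Since $\alpha<2\pi$, the form $q$ is not positive on any two-dimensional subspace of $H_0^1(0,\alpha)$. The operator therefore has at most one positive eigenvalue. On $(-\alpha/2,\alpha/2)$, the function
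$$f(\sigma)=\cos(\alpha/2)\cosh z\sigma-\cosh(z\alpha/2)\cos\sigma$$
is clamped and satisfies $(\partial_\sigma^2+1)^2f=\kappa(\partial_\sigma^2+1)f$. So that eigenvalue is $1/\kappa$. □

## 4. Lower bound for the membrane stress

**4.1. Two families of test functions.** In this subsection, $\ell>0$ is fixed, $\lambda\ge1$ and
$$\Psi=\lambda\theta_0+\chi,\qquad\chi\in H_0^2,\qquad\|\chi\|_\Delta\le e^{\ell\lambda},\qquad Q_\Psi\ge0.\tag{4.1}$$
Constants do not depend on $\lambda$ or $\chi$. Fix a smooth radial probability density $w$, positive in $D(0,1)$ and zero elsewhere, and put $w_R=R^{-2}w(\cdot/R)$.

**LEMMA 4.1.** *If $0<R\le d(x)$, then $\Psi(x)\le(\Psi*w_R)(x)+C\lambda$.*

**PROOF.** The function $m(r)=\int_0^r(w_{1/2}-w)(t)\,t\,dt$ is smooth, even and nonnegative. It vanishes at $0$ and for $|r|\ge1$. The elementary inequality $m'^2\le2m\sup|m''|$ shows that $\sqrt m$ is Lipschitz. Thus $\eta(y)=\int_{|y|}^1\sqrt m\,dr$ belongs to $H_0^2(D(0,1))$, and
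$$[\eta,\eta]=m'/r=w_{1/2}-w.$$
Testing $Q_\Psi\ge0$ with $R\eta((\cdot-x)/R)$ gives
$$(\Psi*w_{R/2})(x)\le(\Psi*w_R)(x)+C.$$
Since $\|\Psi\|_{C^{0,1/2}}\le C(\lambda+e^{\ell\lambda})$, after $O(\lambda)$ halvings the mean differs from $\Psi(x)$ by at most $1$. □

Now let $(r,\sigma)$ be polar coordinates at a point $P\in\gamma$, and suppose that the sector $\{0<r<3R,\ 0<\sigma<\alpha\}$ lies in $\omega$. Let $f\in C_c^\infty(0,\alpha)$. Fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $r>0$, define
$$\mu_{P,R}=\big[rf(\sigma)\zeta(r/R),\,rf(\sigma)\zeta(r/R)\big].$$
The Hessian of the cone $rf(\sigma)$ is $r^{-1}(f''+f)\,e_\sigma\otimes e_\sigma$, so its bracket vanishes. Hence $\mu_{P,R}\in C_c^\infty(\omega)$ is supported in $\{R\le r\le2R\}$, and $|\mu_{P,R}|\le CR^{-2}$.

**LEMMA 4.2.** *We have $\int\mu_{P,R}=-q(f)$. For $0<\delta\le R/2$,*
$$\lambda q(f)\theta_0(P)+\int\Psi\mu_{P,R}\le b(f)\log\frac R\delta+C_f\Big(1+\lambda\delta^{1/2}+\delta^{-2}\int_{\omega\cap D(P,2\delta)}|\chi|\Big).\tag{4.2}$$

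**PROOF.** Take $\eta=rf(\sigma)\big(\zeta(r/R)-\zeta(r/\delta)\big)$. By scaling, $\|\eta\|_\Delta^2\le b(f)\log(R/\delta)+C_f$. Outside $D(P,2\delta)$, the bracket $[\eta,\eta]$ equals $\mu_{P,R}$. Inside, it is $O(\delta^{-2})$, and Green's formula gives
$$\int_{D(P,2\delta)}[\eta,\eta]=\int_0^\alpha\det(\nabla\eta,\partial_\sigma\nabla\eta)\big|_{r=2\delta}\,d\sigma=\int_0^\alpha f(f''+f)=q(f).$$
The total integral of $[\eta,\eta]$ is zero, which proves the first assertion. The second follows from $\int\Psi[\eta,\eta]\le\|\eta\|_\Delta^2$ and the Hölder continuity of $\theta_0$. □

**4.2. Passage to the limit.**

**PROPOSITION 4.3.** *If (4.1) holds for functions $\Psi_n=\lambda_n\theta_0+\chi_n$ with $\lambda_n\to\infty$, then $\ell$ is feasible.*

**PROOF.** If $\omega$ is convex, the constant $\psi=\min\theta_0$ satisfies (2.4). We therefore assume that there is a reentrant vertex.

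(i) *We show that $\Psi_n\le C_0\lambda_n$.* Omit the index and let $S=\max_{\bar\omega}\Psi=\Psi(x_0)$. Put $\delta=e^{-2\ell\lambda}$. By Hölder continuity, $|\chi|\le C$ where $d\le8\delta$. We may thus suppose that $d_0=d(x_0)>8\delta$.

Let $P\in\gamma$ be a nearest point to $x_0$, and let $R=d_0/2$. Use the sector at $P$ of opening $\pi/3$ bisected by the ray through $x_0$, and a fixed $f\ne0$. Then $q(f)<0$, and the sector of radius $3R$ lies in $D(x_0,d_0)$. By scaling, $|\mu_{P,R}|\le Cw_{d_0}(\cdot-x_0)$. Lemma 4.1 gives
$$\int\Psi\mu_{P,R}=|q(f)|S-\int(S-\Psi)\mu_{P,R}\ge|q(f)|S-C\lambda.$$
By (4.2), the left side is at most $C\lambda$. Hence $S\le C_0\lambda$.

(ii) *We extract a locally convex limit.* Put $V_n=C_0\lambda_n-\Psi_n\ge0$. If $D(y,5r)\subset\omega$, Lemma 4.1 with $R=4r$ gives
$$\int_{D(y,2r)}V_n\le Cr^2\big(V_n(x)+\lambda_n\big)\qquad\text{for all }x\in D(y,r).$$
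Fix a closed disc $D_0\subset\omega$, and let $m_n=\lambda_n+\int_{D_0}V_n$. Averaging in $x$ and following chains of overlapping discs, we see that $V_n/m_n$ is bounded in $L^1_{\rm loc}$. Along a subsequence,
$$\lambda_n/m_n\to\tau\in[0,1],\qquad \Psi_n/m_n\to\psi\quad\text{in distributions}.$$

Let $\varphi\in C_c^\infty(\omega)$ and let $e$ be a unit vector. By (3.1), the brackets $[\eta,\eta]$ of the two functions $\eta=\varphi\cos(kx\cdot e^\perp)$ and $\eta=\varphi\sin(kx\cdot e^\perp)$ add up to
$$[\varphi,\varphi]-k^2\partial_e^2(\varphi^2).\tag{4.3}$$
Test $Q_{\Psi_n}\ge0$ with both functions and divide by $m_n$. Letting $n\to\infty$ and then $k\to\infty$, we obtain $\langle\partial_e^2\psi,\varphi^2\rangle\ge0$. Squares are dense among nonnegative test functions, so $\psi$ is a locally convex function. It satisfies $\psi\le C_0\tau$, and Lemma 3.2 gives $\psi\in C(\bar\omega)$.

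(iii) *We derive the vertex condition.* Let $P$ be a reentrant vertex of angle $\alpha$, and take $\delta=e^{-\ell\lambda_n}$. By (3.2),
$$\delta^{-2}\int_{\omega\cap D(P,2\delta)}|\chi_n|\le C\delta\|\chi_n/d^2\|_0\le C.$$
Divide (4.2) by $m_n$, let $n\to\infty$ and then let $R\to0$. By density,
$$q(f)\big(\tau\theta_0(P)-\psi(P)\big)\le\tau\ell\,b(f)\qquad\text{for all }f\in H_0^2(0,\alpha).\tag{4.4}$$

Suppose that $\tau=0$. Then $\psi\le0$, and (4.4) with $q(f)>0$ gives $\psi(P)=0$. By Lemma 3.2, $\psi$ vanishes on a segment through $P$ whose other points lie in $\omega$. A locally convex function with an interior maximum is constant, so $\psi=0$. This is impossible, because $V_n/m_n\ge0$ converges to $-\psi$ while $\int_{D_0}V_n/m_n\to1$.

Thus $\tau>0$. Replacing $\psi$ by $\psi/\tau$, we have $\Psi_n/\lambda_n\to\psi$, and (4.4) becomes the second condition in (2.4).

(iv) *We derive the edge condition.* Let $\gamma'$ be a closed segment in the interior of an edge. Take $\alpha=\pi$ and $\delta=e^{-2\ell\lambda_n/3}$, and integrate (4.2) over $P\in\gamma'$. The last term remains bounded, because
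$$\int_{\gamma'}\delta^{-2}\int_{\omega\cap D(P,2\delta)}|\chi_n|\,dx\,dP\le\frac4\delta\int_{\{d<2\delta\}}|\chi_n|\le C\delta^{3/2}\|\chi_n/d^2\|_0\le C.$$
Dividing by $\lambda_n$ and taking limits as before, we get
$$q(f)\int_{\gamma'}(\theta_0-\psi)\le\tfrac23\ell\,b(f)\,|\gamma'|.$$
By density we may take $f=\sin^3$. The mean of $\psi-\theta_0$ on $\gamma'$ is then at most $16\ell/3$. Since $\gamma'$ is arbitrary, continuity gives the first condition in (2.4). □

**THEOREM 4.4.** *Let $0<\ell<\Gamma$. There is $\lambda_0$, depending only on $\omega$, $\theta_0$ and $\ell$, with the following property. Let $\theta\in H_0^2$, $v\in L^2$, $h\ge0$ and $\lambda\ge(1+2h^2)\lambda_0$. Then every stable solution of (2.2) with $\|\xi\|_\infty\le h$ satisfies*
$$\|\Phi\|_\Delta\ge\exp\Big(\frac{\ell\lambda}{1+2h^2}\Big).$$

**PROOF.** Since $\ell$ is not feasible, Proposition 4.3 gives $\lambda_0$ such that (4.1) is impossible for $\lambda\ge\lambda_0$. By (3.3) and (3.5), stability implies $Q_\Psi\ge0$ for $\Psi=(\lambda\theta_0+\Phi)/(1+2h^2)$. Apply the first statement with $\lambda/(1+2h^2)$ in place of $\lambda$. □

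**REMARK 4.5.** In [14, (4.5)], $L_1$ is also assumed positive definite, which cannot occur. Indeed, $(L_1\eta,\eta)_\Delta=\int\chi[\eta,\eta]$ with $\chi=B(\theta,\theta)$. If $L_1\ge0$, then (4.3) shows that $\chi$ is locally concave, and $\int\Delta\chi=0$ forces $\chi=0$. The derivation of (2.3) needs only $L_1\le\beta_1\,\mathrm{id}$, so that assumption can be dropped.

## 5. Stress functions with the optimal rate

**5.1. The half-plane and the sector.** The next two lemmas show that the constants found with cones are also valid for arbitrary test functions.

**LEMMA 5.1.** *For $\eta\in C_c^\infty(\{x_2>0\})$,*
$$8\int x_2^{-2}(\partial_1\eta)^2\le\int|\Delta\eta|^2.$$

**PROOF.** Put $T\eta=\partial_{22}\eta-4x_2^{-1}\partial_2\eta+6x_2^{-2}\eta$. Integration by parts gives
$$\int(T\eta)^2=\int(\partial_{22}\eta)^2,\qquad\int\partial_{11}\eta\,T\eta=\int(\partial_{12}\eta)^2-4\int x_2^{-2}(\partial_1\eta)^2.$$
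The difference of the two sides is therefore $\int(\partial_{11}\eta+T\eta)^2$. □

**LEMMA 5.2.** *Let $a$ be an interior point of $I(\alpha)$. There is $g\in C^\infty([0,\alpha])$ such that $\Psi=a\log r+g(\sigma)$ satisfies $Q_\Psi(\eta)\ge0$ for every smooth $\eta$ with compact support in the sector $\{r>0,\ 0<\sigma<\alpha\}$.*

**PROOF.** (i) We begin with a classical construction from Jacobi's theory of the second variation. Put $L(X,Y,Z)=(Z+X)^2+a(X^2-Y^2)$. The form $\int L(f,f',f'')=b+aq$ is coercive on $H_0^2(0,\alpha)$, being the sum of a positive multiple of $b$ and a nonnegative form. By dilation, it remains coercive on $H_0^2(-\varepsilon,\alpha)$ for some $\varepsilon>0$.

For $\sigma\in[0,\alpha]$, define a symmetric $2\times2$ matrix $W(\sigma)$ by
$$-W(\sigma)U\cdot U=\min\Big\{\int_{-\varepsilon}^\sigma L(f,f',f''):\ (f,f')(-\varepsilon)=0,\ (f,f')(\sigma)=U\Big\}.$$
The minimizer is the unique solution of a boundary value problem with constant coefficients, so $W$ is smooth. Continue the minimizer for $U=(X,Y)$ beyond $\sigma$ with constant second derivative $Z$. Comparing with the minimum at $\sigma+\delta$ and letting $\delta\downarrow0$, we obtain
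$$L(X,Y,Z)+W'U\cdot U+2WU\cdot(Y,Z)\ge0\qquad\text{for all }X,Y,Z.\tag{5.1}$$

(ii) Choose $g$ with $g'=W_{11}$. Given $\eta$, put
$$y=\log r,\qquad X=\partial_r\eta,\qquad Y=r^{-1}\partial_\sigma\eta,\qquad Z=\partial_\sigma Y,\qquad U=(X,Y).$$
Then $\partial_\sigma X=Y+\partial_yY$ and $D^2\eta\,e_\sigma\cdot e_\sigma=(Z+X)/r$. The $rr$, $r\sigma$ and $\sigma\sigma$ components of $r^2D^2\Psi$ are $-a$, $-g'$ and $a+g''$. Hence
$$Q_\Psi(\eta)\ge\iint\big(L+g''X^2+2g'XY\big)\,dy\,d\sigma=\iint\big(L-2g'X\,\partial_yY\big)\,dy\,d\sigma.$$
Also, $\iint W_{12}Y\partial_yY=0$, and therefore
$$0=\iint\partial_\sigma(WU\cdot U)=\iint\big(W'U\cdot U+2WU\cdot(Y,Z)+2W_{11}X\,\partial_yY\big).$$
Adding these two relations cancels the terms in $X\partial_yY$. What remains is nonnegative by (5.1). □

**5.2. The global construction.**

**THEOREM 5.3.** *Let $\ell>\Gamma$. There is $K\in(0,1)$ such that, for every sufficiently large $\lambda$, some $\chi\in C_c^\infty(\omega)$ satisfies*
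$$Q_{\lambda\theta_0+\chi}\ge K\|\cdot\|_\Delta^2,\qquad\|\chi\|_\Delta\le e^{\ell\lambda},\qquad\|\chi\|_{C^6}\le e^{C\lambda}.$$

**PROOF.** Since $\ell>\Gamma$ is arbitrary, it suffices to obtain $\|\chi\|_\Delta\le\lambda^Ce^{\ell\lambda}$. All $o(\cdot)$ terms below are uniform as $\lambda\to\infty$.

(i) *Weights.* Choose a feasible $\ell_0<\ell$, a corresponding function $\psi$, and $\ell_1\in(\ell_0,\ell)$. Put $a=(\psi-\theta_0)/\ell_1$. Then $a<16/3$ on $\gamma$. Moreover, $a_j=a(P_j)$ is interior to $I(\alpha_j)$ at every vertex, by (2.4) and Lemma 3.3(i).

Let $g_j$ be given by Lemma 5.2. Choose a smooth positive function $\varrho$ on $\bar\omega\setminus\{P_j\}$ that equals $r\exp(g_j(\sigma)/a_j)$ near $P_j$, or $r$ if $a_j=0$. It is comparable to the distance to the set of vertices. Thus $d\le C\varrho$ and $|D^m\log\varrho|\le C_m\varrho^{-m}$. For small $c_0>0$, the set $\{d<c_0\varrho\}$ is a disjoint union of open sets, one for each edge. On each of them, $d$ is the affine distance to the line containing that edge.

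(ii) *The cut-off.* Choose $\varepsilon>0$ with $\ell-4\varepsilon>\ell_1$. There are $k\in(0,1)$ and a smooth nonincreasing function $F$ such that
$$F=1\text{ on }(-\infty,\varepsilon],\qquad F=0\text{ on }[\ell-3\varepsilon,\infty),\qquad\ell_1|F'|\le k.$$
Let $\beta$ be smooth, with $\beta=0$ on $(-\infty,\varepsilon]$, $0\le\beta'\le3/2$, and $\beta'=3/2$ on $[2\varepsilon,\infty)$. Define
$$s=\lambda^{-1}\log(1/\varrho),\qquad t=\lambda^{-1}\log(\varrho/d),\qquad\zeta=F(s+\beta(t)).$$
For large $\lambda$, the set $\{t\ge\varepsilon/4\}$ lies in $\{d<c_0\varrho\}$. Hence $\zeta$ is smooth, and $|D^m\zeta|\le C_m\lambda^{-1}d^{-m}$ for $m\ge1$. Where $\zeta\ne1$, either $s>\varepsilon$ or $t>\varepsilon$, so that
$$d\le Ce^{-\varepsilon\lambda}.\tag{5.2}$$

On the support of $\zeta$, we have $s+3t/2\le\ell$, that is, $d^3\ge\varrho e^{-2\ell\lambda}$. In particular, $d\ge ce^{-\ell\lambda}$ there. The set $\{R\le\varrho\le2R,\ d<\delta\}$ has area at most $CR\delta$. Each of the $O(\lambda)$ dyadic ranges of $\varrho$ therefore contributes at most $Ce^{2\ell\lambda}$ to the following integral:
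$$\int_{\operatorname{supp}\zeta}d^{-4}\le C\lambda e^{2\ell\lambda}.\tag{5.3}$$

(iii) *The function $\chi$.* Let $\tilde d$ be a regularized distance, that is, a smooth function comparable to $d$ with $|D^m\tilde d|\le C_md^{1-m}$ [16, Chapter VI, Theorem 2]. Put
$$\psi_\lambda(x)=\int\psi\big(x+\lambda^{-2}\tilde d(x)y\big)\,w(y)\,dy,\qquad\chi=\lambda(\psi_\lambda-\theta_0)\zeta.$$
Then $\psi_\lambda\to\psi$ uniformly and $|D^m\psi_\lambda|\le C_m(\lambda^2/d)^m$. Consequently $|D^2\chi|\le C\lambda^5d^{-2}$, and (5.3) gives the required bound on $\|\chi\|_\Delta$. The $C^6$ bound follows from $d\ge ce^{-\ell\lambda}$.

By convexity and uniform continuity, $d|\nabla\psi|$ is bounded and tends to zero with $d$. The same holds for $\psi_\lambda$, uniformly in $\lambda$. In the chain rule for $D^2\psi_\lambda$, the term containing $D^2\psi$ is nonnegative, and the other is at most $C\lambda^{-2}|D^2\tilde d|/d$ in norm. Approximating $\psi$ locally by smooth convex functions, we conclude that
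$$D^2\psi_\lambda\ge-C\lambda^{-2}d^{-2}\,\mathrm{Id}.$$

(iv) *The Hessian.* For $\Psi=\lambda\theta_0+\chi$,
$$D^2\Psi=\lambda\zeta D^2\psi_\lambda+\lambda(1-\zeta)D^2\theta_0+2\lambda\operatorname{sym}\big(\nabla(\psi_\lambda-\theta_0)\otimes\nabla\zeta\big)+\lambda(\psi_\lambda-\theta_0)D^2\zeta.$$
The first term is at least $-o(1)d^{-2}\mathrm{Id}$. The second and third are $o(d^{-2})$, by (3.4), (5.2) and step (iii). For the last term,
$$\lambda D^2\zeta=|F'|\big((1-\beta')D^2\log\varrho+\beta'D^2\log d\big)+O(\lambda^{-1}d^{-2}).$$
Since $D^2\log\varrho=o(d^{-2})$ where $t\ge\varepsilon/2$, we obtain
$$D^2\Psi\ge\Sigma-o(1)d^{-2}\,\mathrm{Id},\qquad\Sigma=pa\big(D^2\log\varrho+\beta'(t)D^2\log d\big),\tag{5.4}$$
where $p=\ell_1|F'(s+\beta(t))|\in[0,k]$.

(v) *Localization.* We use a quadratic partition of unity, as in the IMS formula. Choose a smooth $\Theta$ equal to $0$ on $(-\infty,\varepsilon/2]$ and to $\pi/2$ on $[\varepsilon,\infty)$. Choose $\Xi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\Xi(\cdot-i)^2=1$. Put
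$$\varphi_*=\sin\Theta(t),\qquad\varphi_i=\Xi(\sqrt\lambda\,s-i)\cos\Theta(t).$$
The squares of these functions add up to $1$, and at most three are nonzero at any point. Their derivatives of order $m=1,2$ are $O(\lambda^{-1/2}d^{-m})$.

Let $\eta\in C_c^\infty(\omega)$, and write $N(\eta)=\int\Sigma\nabla^\perp\eta\cdot\nabla^\perp\eta$. Since $|\Sigma|\le Cd^{-2}$, the product rule and (3.2) give
$$\sum_\varphi\|\varphi\eta\|_\Delta^2=(1+o(1))\|\eta\|_\Delta^2,\qquad\sum_\varphi N(\varphi\eta)=N(\eta)+o(1)\|\eta\|_\Delta^2.\tag{5.5}$$
We claim that each member of the partition satisfies
$$N(\varphi\eta)\ge-(k+o(1))\|\varphi\eta\|_\Delta^2.\tag{5.6}$$

On the support of $\varphi_*$,
$$\Sigma=-pa\beta'\,d^{-2}\,\nabla d\otimes\nabla d+o(d^{-2}).$$
By (5.2), $a\le16/3$ wherever $p\ne0$, so $pa\beta'\le8k$. Lemma 5.1, applied at each edge, and (3.2) give (5.6).

On the support of $\varphi_i$, we have $\beta=\beta'=0$ and $p=p_i+o(1)$, where $p_i=\ell_1|F'(i/\sqrt\lambda)|\le k$. If $i/\sqrt\lambda\le\varepsilon/2$, then $\Sigma=0$ there. Otherwise the support lies in shrinking neighbourhoods of the vertices, and near $P_j$,
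$$\Sigma=p_i\,D^2(a_j\log\varrho)+o(d^{-2}).$$
Lemma 5.2 and (3.2) again give (5.6).

Combining (5.4)–(5.6) with (3.2), we get $Q_\Psi(\eta)\ge(1-k-o(1))\|\eta\|_\Delta^2$. Take $K=(1-k)/2$ and conclude by density. □

## 6. Admissible controls beyond the buckling load

**6.1. Realization of a stress function.** The following lemma is a compactly supported version of the corrugation step in [12].

**LEMMA 6.1.** *Let $\chi\in C_c^\infty(\omega)$, $\varepsilon>0$ and $T=2+\|\chi\|_{C^6}+1/\varepsilon$. There is $\eta\in C_c^\infty(\omega)$ such that*
$$\|B(\eta,\eta)-\chi\|_\Delta\le\varepsilon,\qquad\|\eta\|_\infty\le\varepsilon,\qquad\|\eta\|_{C^4}\le T^C,$$
*where $C$ depends only on $\omega$.*

**PROOF.** Cut off $(2T-\Delta\chi)^{1/2}$ in a boundary strip whose width is a sufficiently large negative power of $T$. This gives $a\in C_c^\infty(\omega)$ with $\|a\|_{C^4}\le T^C$ and $\|a^2-2T+\Delta\chi\|_0\le\varepsilon/2$. Since $\|G\Delta u\|_\Delta\le\|u\|_0$, it follows that
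$$\|G\Delta(a^2)+\chi\|_\Delta\le\varepsilon/2.$$
Set $\eta=\eta_1+\eta_2$, where
$$\eta_1=\sqrt2\,n^{-1}a\sin nx_1,\qquad\eta_2=\sqrt2\,n^{-2}a\sin n^2x_2.$$
Then $\nabla\eta_1\otimes\nabla\eta_1=a^2(1+\cos2nx_1)\,e_1\otimes e_1+O(T^C/n)$ uniformly. One integration by parts shows that $\cos(2nx_1)\,\partial_{22}(a^2)$ is $O(T^C/n)$ in $H^{-2}$. By (3.1),
$$[\eta_1,\eta_1]=-\partial_{22}(a^2)+O(T^C/n)\quad\text{in }H^{-2}.$$
Likewise, $[\eta_2,\eta_2]=-\partial_{11}(a^2)+O(T^C/n)$. By (3.3), $\|B(\eta_2,\eta_1)\|_\Delta\le T^C/n$. It remains to take $n$ to be a sufficiently large fixed power of $T$. □

**6.2. Regular balls.**

**LEMMA 6.2.** *Let $0<K<1$, and let $(\xi_0,\Phi_0)$ solve (2.2) with load $v_0$. Suppose that $Q_{\lambda\theta_0+\Phi_0}\ge K\|\cdot\|_\Delta^2$ and $\|\xi_0\|_\infty^2\le K$. Then $v_0$ is the centre of a regular ball whose radius depends only on $K$ and $\omega$. On this ball,*
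$$\|\xi-\xi_0\|_\Delta+\|\Phi-\Phi_0\|_\Delta\le C_K\|v-v_0\|_0.$$

**PROOF.** Write $\xi=\xi_0+\eta$, $X=B(\xi_0,\eta)$ and $Y=B(\eta,\eta)$, so that $\Phi=\Phi_0-2X-Y$. Using (3.3),
$$(A(\xi)-A(\xi_0),\eta)_\Delta=Q_{\lambda\theta_0+\Phi_0}(\eta)+\|Y+\tfrac32X\|_\Delta^2-\tfrac14\|X\|_\Delta^2\ge\tfrac34K\|\eta\|_\Delta^2.$$
Thus every solution with load $v$ has $\|\eta\|_\Delta\le CK^{-1}\|v-v_0\|_0$. Moreover, by (3.3) and (3.5),
$$\|\Phi-\Phi_0\|_\Delta\le2\|\eta\|_\Delta+\|B\|\|\eta\|_\Delta^2,\qquad A'(\xi)\ge\big(K-\|B\|\|\Phi-\Phi_0\|_\Delta\big)\,\mathrm{id}.$$
Hence $A'\ge(K/2)\,\mathrm{id}$ on a ball about $\xi_0$ whose radius depends only on $K$ and $\omega$, and $A$ is injective there. All solutions lie in this ball when $\|v-v_0\|_0$ is small. Existence follows from Lemma 3.1. □

**THEOREM 6.3.** *Let $\ell>\Gamma$ and $h>0$. The following statements hold for all sufficiently large $\lambda$, with $R>0$ and $C$ independent of $\lambda$.*

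(i) *There is a shell $\theta\in C_c^\infty(\omega)$ with*
$$\|\theta\|_\infty\le h,\qquad\|B(\theta,\theta)\|_\Delta\le e^{\ell\lambda},\qquad\|\Delta^2\theta\|_0\le e^{C\lambda},$$
*for which the ball $\|v+\Delta^2\theta\|_0\le R$ is regular.*

(ii) *For a fixed shell $\theta\in H^4\cap H_0^2$, there is a regular ball of radius $R$ whose centre satisfies $\|v_0\|_0\le e^{C\lambda}$ and whose states satisfy $\|\xi\|_\infty\le h$ and $\|\Phi\|_\Delta\le e^{\ell\lambda}$. Here $C$ and the threshold for $\lambda$ may depend on $\theta$.*

**PROOF.** Take $K$ and $\chi$ from Theorem 5.3, applied with an exponent in $(\Gamma,\ell)$. Fix $\varepsilon>0$ with $2\varepsilon\le h$, $2\varepsilon^2\le K$ and $4\varepsilon\|B\|\le K$. Then $Q_{\lambda\theta_0+\Phi_0}\ge(K/2)\|\cdot\|_\Delta^2$ whenever $\|\Phi_0-\chi\|_\Delta\le2\varepsilon$.

(i) Let $\theta$ be the function given by Lemma 6.1. Apply Lemma 6.2, with constant $K/2$, to $\xi_0=0$ and $v_0=-\Delta^2\theta$.

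(ii) Fix $\chi_\theta\in C_c^\infty(\omega)$ within $\varepsilon$ of $B(\theta,\theta)$ in $H_0^2$. Let $\xi_0$ be given by Lemma 6.1 applied to $\chi_\theta-\chi$. Then $\Phi_0=B(\theta,\theta)-B(\xi_0,\xi_0)$ is within $2\varepsilon$ of $\chi$. The pair $(\xi_0,\Phi_0)$ solves (2.1) for
$$v_0=\Delta^2\xi_0-[\lambda\theta_0+\Phi_0,\xi_0]-\Delta^2\theta,$$
and $\|v_0\|_0\le e^{C\lambda}$. Apply Lemma 6.2, and decrease $R$ so that $\|\xi-\xi_0\|_\infty\le h/2$. □

These balls can serve as admissible sets in the control problem of [14]. Compactness and uniqueness make $v\mapsto\xi(v)$ weak-to-strong continuous, so weakly lower semicontinuous costs attain their minimum. The implicit function theorem gives the Fréchet derivative $\xi'(v)=A'(\xi(v))^{-1}G$, on which the optimality system of [14] rests.

**6.3. The exact range of edge loads.**

**THEOREM 6.4.**

(i) *For every polygon $\omega$ and every biharmonic $\theta_0\in H^2$, we have $\Lambda(M)/\log M\to1/\Gamma$ as $M\to\infty$, with $1/0=\infty$.*

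(ii) *Under uniform compression, $\Gamma>0$ if and only if $\omega$ is not convex.*

(iii) *Under uniform compression of $\omega=(-1,1)^2\setminus([0,1]\times[-1,0])$,*
$$\frac1\Gamma=\frac{16}3+\kappa\Big(\frac{3\pi}2\Big)=7.367\ldots.$$

**PROOF.** (i) If $\ell>\Gamma$, Theorem 6.3(i) gives $\Lambda(M)\ge\ell^{-1}\log M$ for large $M$. If $0<\ell<\Gamma$, Theorem 4.4 with $h=0$ gives $\Lambda(M)\le\max\{\lambda_0,\ell^{-1}\log M\}$.

(ii) If $\omega$ is convex, $\psi=\min\theta_0$ shows that $\Gamma=0$. Otherwise, let $P$ be a reentrant vertex of angle $\alpha$. Follow two opposite rays from $P$ into $\omega$ until they first meet $\gamma$, at distances $l_1$ and $l_2$. If $\psi$ satisfies (2.4), it is convex on the resulting segment by Lemma 3.2. Hence
$$\theta_0(P)-\kappa(\alpha)\ell\le\psi(P)\le\theta_0(P)-\tfrac12l_1l_2+\tfrac{16}3\ell,$$
and therefore
$$\Gamma\ge\frac{l_1l_2}{2(\kappa(\alpha)+16/3)}>0.\tag{6.1}$$

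(iii) Write $\kappa=\kappa(3\pi/2)$ and $\ell=1/(\kappa+16/3)$. The diagonal from $(-1,-1)$ to $(1,1)$ has $l_1l_2=2$, so (6.1) gives $\Gamma\ge\ell$. Since $\theta_0\ge-1$ and $\theta_0(0)=0$, the constant $\psi=-\kappa\ell$ satisfies (2.4). Thus $\Gamma=\ell$. The root in Lemma 3.3(ii) is $z=1.0167\ldots$. □

**COROLLARY 6.5.** *Suppose that $\Gamma>0$, and fix $\theta\in H^4\cap H_0^2$ and $h>0$. Let $c(\lambda)$ be the infimum of $\|v\|_0$ over the controls whose solution is unique and satisfies $\|\xi\|_\infty\le h$. Then*
$$\frac{2\Gamma}{1+2h^2}\le\liminf_{\lambda\to\infty}\frac{\log c(\lambda)}\lambda\le\limsup_{\lambda\to\infty}\frac{\log c(\lambda)}\lambda<\infty.$$

**PROOF.** The upper bound is Theorem 6.3(ii). Testing (2.2) with $\xi$ gives
$$\|\xi\|_\Delta^2+\|\Phi\|_\Delta^2=\int v\xi+(\theta,\xi)_\Delta+(\Phi,B(\theta,\theta))_\Delta+\lambda\int[\theta_0,\xi]\xi.$$
By Young's inequality,
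$$\|\Phi\|_\Delta^2\le2h\|v\|_{L^1}+\|\theta\|_\Delta^2+\|B(\theta,\theta)\|_\Delta^2+\lambda^2h^2\|D^2\theta_0\|_0^2.$$
The lower bound follows from Lemma 3.1 and Theorem 4.4. □

## 7. Conclusions and commentary

On a polygon, suitable shells have a regular ball about the flattening load for arbitrarily large $\lambda$, so the restriction (2.3) can be exceeded by any amount. Under uniform compression, however, one reentrant corner makes the attainable edge load logarithmic in the norm of the membrane stress. The obstruction uses only linear stability of the flat state, and no refinement of the uniqueness argument can remove it. These are statements about the equations (2.1). At such large stresses, the shallow-shell model need not describe a physical shell.

The exponential rate is exact for the Airy function of the flat state. For the control, Corollary 6.5 gives the exponential order, under a bound on the height of the state, but does not identify the constant. We have not determined that constant, nor the least size of a control with a unique state of unrestricted height.
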